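# GMRES-BASED ITERATIVE REFINEMENT WITHOUT RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Five-precision GMRES-based iterative refinement (GMRES-IR5) lets GMRES run in a precision $u_g$ much lower than the accuracy sought. GMRES is then restarted at every refinement step, and its stopping tolerance must be tuned. We give a refinement method that never restarts, and prove that in floating-point arithmetic it converges like exact, unrestarted GMRES. Its residuals agree, to small *relative* error and down to the final accuracy, with those of exact GMRES for the same system $Ax=b$ and a preconditioner close to the given one, $M$. Three quantities must be small, up to polynomial factors in the dimension: the relative residual of the solves with $M$; the ratio of the residual precision to the target backward error; and $(u_g+u_p\kappa(M))\kappa(AM^{-1})$, where $u_p$ is the precision of the products with $A$. A second version removes the factor $\kappa(AM^{-1})$ from $u_g$, at the cost of logarithmic factors and a bounded number of extra products with $A$. With the nearby preconditioner, no choice of inner tolerances reaches a slightly smaller residual in fewer solves, even in exact arithmetic. We also construct systems on which GMRES-IR5 with working precision $u$ needs about $\log u/\log u_g$ times as many iterations as the new method, for every inner tolerance.

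**Key words.** iterative refinement, GMRES, restarting, mixed precision, rounding error analysis, preconditioning, superlinear convergence

**AMS subject classifications.** 65G50, 65F10, 65F08, 65F05

## 1. Introduction

Low precision arithmetic is much cheaper than double precision on many current processors, and iterative refinement is the standard way to use it for solving $Ax=b$ without losing accuracy. In the scheme of Carson and Higham [6], an LU factorization $M=\widehat L\widehat U\approx A$ is computed in a low precision $u_f$. Each correction equation is then solved by GMRES preconditioned with $M$.

Amestoy, Buttari, Higham, L'Excellent, Mary, and Vieublé [1] showed that GMRES itself can also run in low precision. Their method, GMRES-IR5, repeats three steps.

1. Compute $b-Ax$ in precision $u_r$.
2. Solve $M^{-1}Ad=M^{-1}(b-Ax)$ by GMRES in precision $u_g$, applying $M^{-1}A$ in precision $u_p$.
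3. Replace $x$ by $x+d$ in the working precision $u$.

Their condition for the forward error to converge [1, Eq. (3.19)] is that

$$
(u_g+u_p\kappa(A))\,\kappa(M^{-1}A) \tag{1.1}
$$

be sufficiently small.

That analysis bounds the length of each GMRES run only by the dimension $n$, and the experiments in [1] show that lowering $u_g$ can be expensive. On the matrix watt_2, changing $u_g$ from double precision to bfloat16 raises the number of LU solves from 26 to 497 [1, Table 4.1]. These counts are already the best over eight inner tolerances. One source of expense is built into the method. A low precision run supplies only a few digits, after which its Krylov space is discarded, together with any superlinear convergence it had reached.

We ask whether a low precision GMRES can reach high accuracy at the speed of an exact one that is never restarted. We answer in the backward error sense, with a method that we call GMRES-UIR, for unrestarted iterative refinement. Suppose that the solves with $M$ have small residuals, that the analogue of (1.1) is small, and that the target backward error is well above $u_r$. Theorems 3.1 and 3.2 then give a matrix $F$ such that

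$$
\|r_k-r_k^*\|\le\Phi\,\|r_k^*\|,\qquad \|F\|\le\Phi, \tag{1.2}
$$

at every iteration before termination. Here $r_k$ is the computed residual, $r_k^*$ is the residual of exact GMRES for $Ax=b$ with $M^{-1}$ replaced by $M^{-1}(I+F)$, and $\Phi$ is proportional to the small quantities just listed. Neither $A$ nor $b$ is perturbed, and (1.2) continues to hold when $\|r_k^*\|/\|b\|$ is far below $u_g$.

Theorem 3.3 obtains (1.2) without multiplying $u_g$ by a condition number, using extra products with $A$ that we count. When the other precisions are adequate, orthogonalizing in the factorization precision then perturbs $M$ by an amount of the same order as the usual error bound for the factorization.

Several lines of work are close to ours. Mixed precision restarted GMRES is studied in [16], [21]. Gratton et al. [9] show that inexact operations preserve the convergence of GMRES down to a level determined by their errors. Flexible GMRES [20] attains high accuracy with a low precision preconditioner [3], [5], but orthogonalizes in the target precision. In exact arithmetic it can be related to a fixed preconditioner [23]; see also [11]. Oktay and Carson [19] recycle Krylov information between refinement steps and observe fewer iterations. We know of no earlier result that gives the unrestarted convergence curve below the precision of the orthogonalization.

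The method combines the orthogonalization used in simpler GMRES [24], [14] with residual replacement [22]. A related tolerance to errors was found by Lee and Stewart [15] for the residual Arnoldi method. Describing a floating-point iteration by an exact one for a modified problem follows Greenbaum [10].

Section 2 fixes notation, and section 3 presents the method and its error analysis. Section 4 exhibits the cost of restarting. Section 5 derives iteration bounds and optimality properties, and section 6 concludes.

## 2. Preliminaries

Let $A,M\in\mathbb R^{n\times n}$ be nonsingular, let $b\ne0$, and put

$$
B=AM^{-1}.
$$

All norms are 2-norms, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The backward error of $x$ is $\|b-Ax\|/(\|b\|+\|A\|\|x\|)$, and $\varepsilon\in(0,1/2]$ is its target value.

We use binary arithmetic and the standard model [12, sec. 2.2], without overflow or underflow. We assume

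$$
u_r\le u_p\le u_g,\qquad u_r\log_2(1/\varepsilon)\le n u_p. \tag{2.1}
$$

The second condition follows from the first when $n\ge\log_2(1/\varepsilon)$. Comparisons with thresholds are treated as exact, since small relative errors in them only alter the thresholds slightly.

We write $\alpha\preceq\beta$ if $\alpha\le f(n)\beta$ for a polynomial $f$ that is independent of the data and the precisions. We write $X=Y+\mathcal O(\beta)$ if $\|X-Y\|\preceq\beta$. Each such estimate is valid once the relevant small parameter is below the reciprocal of a fixed polynomial. The polynomial in each theorem is chosen large enough for all the estimates in its proof, so no second order terms are neglected.

The preconditioner is accessed through a black box. Given a computed unit vector $v$, it returns a vector $z$, stored in precision $u_p$ or lower, with

$$
\|Mz-v\|\le\theta. \tag{2.2}
$$

Its errors may vary arbitrarily between calls. For substitution with $\widehat L$ and $\widehat U$ in a precision $u_t$ with $u_p\le u_t\le u_f$, [12, Thm. 8.5] gives

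$$
\theta\preceq u_t\,\||\widehat L||\widehat U|\|\,\|M^{-1}\|
$$

whenever the right-hand side is small. With modest growth this is of order $u_t\kappa(M)$.

For a preconditioner $\widetilde M$, exact GMRES started from zero minimizes $\|b-Ax\|$ at step $k$ over

$$
\mathcal Z_k=\widetilde M^{-1}\mathcal V_k,\qquad
\mathcal V_k=\operatorname{span}\{b,\widetilde Bb,\dots,\widetilde B^{k-1}b\},\qquad
\widetilde B=A\widetilde M^{-1}. \tag{2.3}
$$

We repeatedly use the following fact. If $X$ has orthonormal columns and $\|Y-X\|\le\eta<1$, then $Y$ has full column rank, and the orthogonal projectors onto the two ranges differ by at most $\eta$.

## 3. Error analysis of GMRES-UIR

The method stores the outputs $Z_k=[z_1,\dots,z_k]$ of the solver. Let $\Pi_k$ be the orthogonal projector onto $\operatorname{range}(AZ_k)$, with $\Pi_0=0$. Two routines approximate these projectors:

- extend$(z_k)$ returns a vector $q_k$ for the new direction in $\operatorname{range}(AZ_k)$;
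- project$(s)$ returns an approximate solution $y$ and residual $r$ of $\min_y\|s-AZ_ky\|$.

We analyze the method for arbitrary routines in section 3.1 and give two implementations in sections 3.2 and 3.3.

**Algorithm 3.1** (GMRES-UIR). *Input:* $A$, $b$, a solver for $M$, $\varepsilon$, and $\tau\in(0,1/4]$. Each $s_i$ is rounded to precision $u_g$ after it is computed.

| | Step | Precision |
|---|---|---|
| 1 | $i=0$, $x_0=0$, $r_0=s_0=b$, $v_1=r_0/\lVert r_0\rVert$ | $u_g$ |
| 2 | **for** $k=1,2,\dots$ **do** | |
| 3 | $\quad$ Solve $Mz_k\approx v_k$ | see (2.2) |
| 4 | $\quad q_k=\mathrm{extend}(z_k)$, $\ \alpha_k=q_k^Tr_{k-1}$, $\ (y,r)=\mathrm{project}(s_i)$ | $u_g$, $u_p$ |
| 5 | $\quad$ **while** $\lVert r\rVert\le\tau\lVert s_i\rVert$ **do** | |
| 6 | $\qquad d=Z_ky$ | $u_p$ |
| 7 | $\qquad x_{i+1}=x_i+d$, $\ s_{i+1}=b-Ax_{i+1}$, $\ i=i+1$ | $u_r$ |
| 8 | $\qquad$ **if** $\lVert s_i\rVert\le\varepsilon(\lVert b\rVert+\lVert A\rVert\lVert x_i\rVert)$ **then return** $x_i$ | |
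| 9 | $\qquad (y,r)=\mathrm{project}(s_i)$ | $u_g$, $u_p$ |
| 10 | $\quad$ **end while** | |
| 11 | $\quad r_k=r$, $\ h_k=\lVert r_k\rVert q_k-\alpha_kr_k/\lVert r_k\rVert$, $\ v_{k+1}=h_k/\lVert h_k\rVert$ | $u_g$ |
| 12 | **end for** | |

An *iteration* is a pass through the for loop and uses one solve. A *refinement step* is a pass through the while loop and uses none. In exact arithmetic, line 11 produces the next Arnoldi vector by a familiar plane rotation identity; see [8]. Its role here is to feed the refreshed residual into the Krylov process in a way that remains stable during stagnation.

### 3.1. Error analysis with arbitrary projection routines

Call $Z_k$ *admissible* if $k\le n$ and the singular values of $MZ_k$ lie in $[1/2,2]$. Then every $Z_j$ with $j\le k$ is admissible, and

$$
\|Z_k\|\le2\|M^{-1}\|,\qquad \|AZ_k\|\le2\|B\|,\qquad
\sigma_k(AZ_k)\ge\frac1{2\|B^{-1}\|}. \tag{3.1}
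$$

We say that the routines have *accuracy* $\delta$ if, whenever $Z_k$ is admissible, they terminate and satisfy

$$
\|q_kq_k^T-(\Pi_k-\Pi_{k-1})\|\le\delta, \tag{3.2a}
$$

$$
\|r-(I-\Pi_k)s\|\le\delta\|s\|,\qquad \|AZ_ky-\Pi_ks\|\le\delta\|s\|. \tag{3.2b}
$$

**Theorem 3.1.** *There is a polynomial $f$ with the following property. Assume (2.1) and (2.2), let the routines have accuracy $\delta$, and suppose that*

$$
\Phi:=f(n)\Big(\theta+\frac\phi\tau\Big)\le\frac12,\qquad
\phi:=\delta+u_g+u_p\kappa(M)\kappa(B)+\frac{u_r}\varepsilon. \tag{3.3}
$$

*Then Algorithm 3.1 returns during some iteration $K\le n$, after at most $\lceil\log\varepsilon/\log(2\tau)\rceil$ refinement steps, with backward error at most $2\varepsilon$.*

*Moreover, there is a matrix $F$ with $\|F\|\le\Phi$ such that the residuals $r_k^*$ of exact GMRES for $Ax=b$, with preconditioner $\widetilde M=(I+F)^{-1}M$, satisfy*

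$$
\|r_k-r_k^*\|\le\Phi\|r_k^*\|,\qquad 0\le k<K. \tag{3.4}
$$

*The iterate held at the end of iteration $k<K$ has true residual norm at most $3\|r_k^*\|/\tau$.*

*Proof.* We show by induction that every $Z_k$ formed by the algorithm is admissible. This holds for $k=1$ by (2.2). Assume that $Z_k$ is admissible. Only admissibility is passed from one stage of the induction to the next, so the constants below do not accumulate.

Put $\chi=\|M^{-1}\|\|B^{-1}\|$. Then

$$
\|A^{-1}\|\le\chi,\qquad \|A\|\le\|B\|\|M\|,\qquad u_p\|B\|\|M\|\chi\le\phi.
$$

*Step 1: the refinement steps.* The computed residuals satisfy

$$
\|s_i-(b-Ax_i)\|\preceq u_g\|b-Ax_i\|+u_r(\|b\|+\|A\|\|x_i\|). \tag{3.5}
$$

Call $i$ *active* if $\|s_i\|>\varepsilon(\|b\|+\|A\|\|x_i\|)$. Every index except the returned one is active, including $i=0$. For active $i$, (3.5) gives

$$
b-Ax_i=s_i+\mathcal O(\phi\|s_i\|). \tag{3.6}
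$$

Consider the step from $x_i$ to $x_{i+1}$, taken in iteration $j\le k$. By (3.1) and (3.2b), $\|y\|\le4\|B^{-1}\|\|s_i\|$. Hence

$$
x_{i+1}=x_i+Z_jy+\Delta x_{i+1},\qquad
\|\Delta x_{i+1}\|\preceq u_p\chi\|s_i\|+u_r\|x_i\|. \tag{3.7}
$$

Since $i$ is active, it follows that

$$
\|A\Delta x_{i+1}\|\preceq\phi\|s_i\|,\qquad
u_r(\|b\|+\|A\|\|x_{i+1}\|)\preceq\phi\|s_i\|. \tag{3.8}
$$

By (3.2b) and (3.6)–(3.8), $b-Ax_{i+1}=r+\mathcal O(\phi\|s_i\|)$. By (3.5) and (3.8), the same holds for $s_{i+1}$. The test on line 5 and (3.3) now give

$$
\|s_{i+1}\|\le\tfrac32\tau\|s_i\|. \tag{3.9}
$$

Thus $\|s_i\|\le(2\tau)^i\|b\|$ for $i\ge1$. This proves the bound on the number of refinement steps and shows that the while loop ends.

If the algorithm returns, (3.5) bounds the backward error by $2\varepsilon$. Suppose instead that iteration $k$ is completed. For $0\le j\le k$, let $i(j)$ be the value of $i$ at the end of iteration $j$, with $i(0)=0$. Then

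$$
\|r_j\|>\tau\|s_{i(j)}\|. \tag{3.10}
$$

*Step 2: absorbing the update errors.* The iterates need not lie in $\operatorname{range}(Z_k)$, and the early update errors may be much larger than the current residual. We absorb all of them in one rank-one change of $Z_k$.

Let $\Delta x=\sum_{l\le i(k)}\Delta x_l$. For active $i$, (3.6) and (3.9) give $\|x_i\|\preceq\chi\|b\|$. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ terms in the sum, so (3.7), (3.9), and (2.1) yield $\|\Delta x\|\preceq u_p\chi\|b\|$. Therefore

$$
\|A\Delta x\|\le\|B\|\|M\|\|\Delta x\|\preceq\phi\|b\|. \tag{3.11}
$$

Define

$$
b'=b-A\Delta x,\qquad
S=I+\frac{A\Delta x\,b'^T}{\|b'\|^2},\qquad
Z_k'=Z_k+\frac{\Delta x\,b'^TAZ_k}{\|b'\|^2}.
$$

Then $Sb'=b$ and $AZ_k'=SAZ_k$. By (3.1) and (3.11),

$$
S=I+\mathcal O(\phi),\qquad MZ_k'=MZ_k+\mathcal O(\phi). \tag{3.12}
$$

Let $\mathcal W_j=S\operatorname{range}(AZ_j)$, the span of the first $j$ columns of $AZ_k'$. Its orthogonal projector satisfies $\Pi_j^*=\Pi_j+\mathcal O(\phi)$. Set $r_j^*=(I-\Pi_j^*)b$.

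*Step 3: relative agreement of the residuals.* Fix $j\le k$ and write $i=i(j)$. We have

$$
b'=(b-Ax_i)-\sum_{i<l\le i(k)}A\Delta x_l+A\Big(x_i-\sum_{l\le i}\Delta x_l\Big).
$$

The last term lies in $\operatorname{range}(AZ_j)$ by (3.7). The middle term contains only errors made after $s_i$ was computed, and is $\mathcal O(\phi\|s_i\|)$ by (3.8) and (3.9). Using (3.6) and multiplying by $S$, we obtain

$$
b=s_i+\mathcal O(\phi\|s_i\|)+w,\qquad w\in\mathcal W_j.
$$

Applying $I-\Pi_j^*$ removes $w$ exactly. Hence, by (3.2b),

$$
r_j^*=(I-\Pi_j)s_i+\mathcal O(\phi\|s_i\|)=r_j+\mathcal O(\phi\|s_i\|).
$$

Put $\psi=\phi/\tau$ and $\rho_j=\|r_j^*\|$. From (3.10) and (3.3) we conclude that

$$
\rho_j>0,\qquad r_j=r_j^*+\mathcal O(\psi\rho_j),\qquad 0\le j\le k. \tag{3.13}
$$

*Step 4: an exact orthonormal basis.* Write $\Pi_j^*-\Pi_{j-1}^*=q_j^*q_j^{*T}$. By (3.2a), the sign of the unit vector $q_j^*$ can be chosen so that $q_j=q_j^*+\mathcal O(\phi)$. With $\alpha_j^*=q_j^{*T}r_{j-1}^*$, we have the orthogonal decomposition $r_{j-1}^*=r_j^*+\alpha_j^*q_j^*$. Define

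$$
v_1^*=\frac b{\|b\|},\qquad
v_{j+1}^*=\frac{\rho_jq_j^*-\alpha_j^*r_j^*/\rho_j}{\rho_{j-1}},\quad 1\le j\le k. \tag{3.14}
$$

The vector $v_{j+1}^*$ has norm one and lies in $\operatorname{span}(b)+\mathcal W_j$. It is orthogonal to $\mathcal W_{j-1}$ and to $r_{j-1}^*$, and hence to $\operatorname{span}(b)+\mathcal W_{j-1}$. Thus $V_{j+1}^*=[v_1^*,\dots,v_{j+1}^*]$ has orthonormal columns, and

$$
\operatorname{range}(V_{j+1}^*)=\operatorname{span}(b)+\mathcal W_j. \tag{3.15}
$$

By (3.13), the computed $\alpha_j$ and $\|r_j\|$ differ from $\alpha_j^*$ and $\rho_j$ by $\mathcal O(\psi\rho_{j-1})$. Also $r_j/\|r_j\|=r_j^*/\rho_j+\mathcal O(\psi)$. Since $|\alpha_j^*|$ and $\rho_j$ are at most $\rho_{j-1}$, line 11 gives

$$
h_j=\rho_{j-1}v_{j+1}^*+\mathcal O(\psi\rho_{j-1}).
$$

Consequently

$$
v_j=v_j^*+\mathcal O(\psi),\qquad 1\le j\le k+1. \tag{3.16}
$$

*Step 5: the preconditioner.* Set $F=(MZ_k'-V_k^*)V_k^{*T}$. By (2.2), (3.12), and (3.16), $\|F\|\preceq\theta+\psi$. For $\widetilde M^{-1}=M^{-1}(I+F)$ we have $\widetilde M^{-1}V_k^*=Z_k'$, so

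$$
\widetilde B\operatorname{range}(V_j^*)=\mathcal W_j,\qquad j\le k.
$$

Together with (3.15), this shows by induction on $j$ that $\operatorname{range}(V_j^*)$ is the Krylov space $\mathcal V_j$ for $j\le k+1$. Hence $r_j^*$ is the exact GMRES residual for $j\le k$.

Finally, $V_{k+1}^*$ has orthonormal columns, so $k+1\le n$. By (2.2) and (3.16), $MZ_{k+1}=V_{k+1}^*+\mathcal O(\theta+\psi)$, so $Z_{k+1}$ is admissible. This completes the induction and shows that the algorithm returns in an iteration $K\le n$.

The construction for $k=K-1$ gives (3.4); if $K=1$, take $F=0$. The last assertion follows from

$$
\|b-Ax_{i(k)}\|\le2\|s_{i(k)}\|<2\|r_k\|/\tau\le3\|r_k^*\|/\tau. \qquad∎
$$

### 3.2. Error analysis with modified Gram–Schmidt

The simplest implementation uses modified Gram–Schmidt (MGS) in precision $u_g$, without reorthogonalization.

The routine extend computes $w_k=Az_k$ in precision $u_p$, rounds it to precision $u_g$, and appends it to the MGS factorization $W_k\approx Q_kR_k$. The routine project starts from $r=s$, performs

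$$
g_j=q_j^Tr,\qquad r=r-g_jq_j,\qquad j=1,\dots,k, \tag{3.17}
$$

and solves $R_ky=g$. On line 4 only the last step of (3.17) is new, and $y$ is needed only if the while loop is entered.

Put $\epsilon=u_g+u_p\kappa(M)$ and $\phi_1=\epsilon\kappa(B)$. Let $Z_k$ be admissible and $\phi_1$ small. Since $\|A\|\|M^{-1}\|\le\|B\|\kappa(M)$, we have $W_k=AZ_k+\mathcal O(\epsilon\|B\|)$. In particular $W_k$ has full rank.

The backward error theorem for MGS [4], [12, Thm. 19.13] provides a matrix $\bar Q_k$ with exactly orthonormal columns such that

$$
W_k=Q_kR_k+\mathcal O(u_g\|W_k\|),\qquad W_k=\bar Q_kR_k+\mathcal O(u_g\|W_k\|).
$$

By (3.1), $\|R_k\|\preceq\|B\|$ and $\|R_k^{-1}\|\preceq\|B^{-1}\|$. Therefore

$$
Q_k=\bar Q_k+\mathcal O(\phi_1),\qquad AZ_kR_k^{-1}=\bar Q_k+\mathcal O(\phi_1). \tag{3.18}
$$

As $R_k$ is triangular, each $\Pi_j$ is within $\mathcal O(\phi_1)$ of the projector onto the first $j$ columns of $\bar Q_k$. This gives (3.2a) with $\delta\preceq\phi_1$.

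Each step of (3.17) applies $I-\bar q_j\bar q_j^T$ with an error $\mathcal O(\phi_1\|r\|)$. These projectors have norm at most one, so the errors add, and

$$
r=(I-\bar Q_k\bar Q_k^T)s+\mathcal O(\phi_1\|s\|),\qquad
g=\bar Q_k^Ts+\mathcal O(\phi_1\|s\|).
$$

Backward stability of substitution gives $R_ky=g+\mathcal O(u_g\kappa(B)\|s\|)$. With (3.18) this proves (3.2b). Theorem 3.1 now yields the following result.

**Theorem 3.2.** *Assume (2.1) and (2.2). With the MGS routines, the conclusions of Theorem 3.1 hold provided that, for a suitable polynomial $f$,*

$$
\Phi:=f(n)\left(\theta+\frac{(u_g+u_p\kappa(M))\kappa(AM^{-1})+u_r/\varepsilon}{\tau}\right)\le\frac12.
$$

The main term has the form of (1.1), with right preconditioning and with $\kappa(M)$ in place of $\kappa(A)$. The derivation of (1.1) in [1] estimates the conditioning of the computed factors by that of $A$.

### 3.3. Removing the condition number from the orthogonalization

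The factor $\kappa(B)$ multiplies $u_g$ because some combinations of the stored products cancel. We now detect such combinations and store their products as additional columns. Recomputing an amplified combination, with a determinant to measure progress, is an idea found in Clarkson's algorithm [7].

Fix $\lambda\ge2$ and put $\Lambda=256\lambda^2$. We maintain a coefficient matrix $T\in\mathbb R^{k\times\ell}$ and a matrix $W\approx AZ_kT$. To *insert* a nonzero vector $t$:

- compute $w=A(Z_kt)$ in precision $u_p$ and round it to precision $u_g$;
- scale $t$ and $w$ by the power of two that makes $1\le\|w\|<2$;
- append them to $T$ and $W$.

Only a Householder QR factorization of $W$ is kept, in precision $u_g$. Let $R$ be its computed triangular or trapezoidal factor. There is a matrix $\bar Q$ with orthonormal columns such that $W=\bar QR+\mathcal O(u_g)$, and the stored reflectors apply $\bar Q$ and $\bar Q^T$ to a vector $s$ with error $\mathcal O(u_g\|s\|)$ [12, Lem. 19.3, Thm. 19.4]. Insertions leave the earlier columns of $\bar Q$ unchanged. In this section the hidden polynomials may also depend on $\ell$.

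The routine extend appends a zero row to $T$, inserts the coordinate vector $e_k$, and repeats the following steps.

1. Compute an orthonormal basis $N$ of $\operatorname{range}(T^T)$ by Householder QR in precision $u_p$.
2. Form $H=RN$ and its thin singular value decomposition (SVD) $H\approx P_k\Sigma C^T$ in precision $u_g$.
3. If $\Sigma_{kk}\ge1/\Lambda$, leave the loop. Otherwise compute $t=T(Nc)$ in precision $u_p$, where $c$ is the last column of $C$, and insert it. We call this an *extra* insertion.

We use a backward stable SVD: the computed factors $P_k$ and $C$ are within $\mathcal O(u_g)$ of orthonormal factors that, together with $\Sigma$, give an exact SVD of $H+\mathcal O(u_g\|H\|)$ [2, sec. 4.9].

On leaving the loop, extend normalizes a column of largest norm of $P_kP_k^T-P_{k-1}P_{k-1}^T$, padding with zeros where necessary. It multiplies this column by $\bar Q$ to obtain $q_k$. The routine project computes

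$$
g=P_k^T\bar Q^Ts,\qquad r=s-\bar QP_kg,\qquad y=T\big(N(C\Sigma^{-1}g)\big),
$$

using precision $u_p$ only for the multiplications by $N$ and $T$.

To state the cost, define

$$
\kappa_j=\frac{\sigma_1(B)}{\sigma_{n+1-j}(B)},\qquad
m_k=\sum_{j=1}^k\max\{0,\log_\lambda\kappa_j-1\}.
$$

**Theorem 3.3.** *Assume (2.1) and (2.2). With these routines, the conclusions of Theorem 3.1 hold provided that, for a suitable polynomial $f$,*

$$
\Phi:=f(n+m_n)\left(\theta+\frac{\lambda^2\big(u_g+u_p\kappa(M)\kappa(B)\big)+u_r/\varepsilon}{\tau}\right)\le\frac12.
$$

*The first $k$ iterations make at most $m_k$ extra insertions, none of which uses a solve with $M$.*

*Proof.* Let $Z_k$ be admissible and put $\mu=u_g+u_p\kappa(M)\kappa(B)$. We consider the computation while it has made at most $m_n+1$ extra insertions, so that $\ell\le n+m_n+1$. The count below shows that this restriction is never violated.

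By (3.1), each inserted product has error $\mathcal O(\mu\|AZ_kt\|)$. Thus every column $t$ of $T$ satisfies $1/2\le\|AZ_kt\|\le3$. The ordinary insertions give columns $d_je_j$ with $d_j\ge1/(4\|B\|)$. It follows that

$$
\|T\|\preceq\|B^{-1}\|,\qquad \|T^+\|\le4\|B\|,\qquad
AZ_kTN=\bar QH+\mathcal O(\mu). \tag{3.19}
$$

*Accuracy on leaving the loop.* Here $\|\Sigma^{-1}\|\le\Lambda$, so

$$
AZ_kTNC\Sigma^{-1}=\bar QP_k+\mathcal O(\Lambda\mu). \tag{3.20}
$$

The left-hand side therefore has rank $k$ and spans $\operatorname{range}(AZ_k)$. Hence

$$
\Pi_k=\bar QP_kP_k^T\bar Q^T+\mathcal O(\Lambda\mu).
$$

This proves the first part of (3.2b) with $\delta\preceq\Lambda\mu$.

For the second part, the error in $C\Sigma^{-1}g$ is $\mathcal O(u_g\Lambda\|s\|)$, and it is multiplied by $\|AZ_kTN\|\preceq1$. The last two multiplications contribute $\mathcal O(u_p\|B^{-1}\|\Lambda\|s\|)$ to $y$, and hence $\mathcal O(\Lambda\mu\|s\|)$ to $AZ_ky$. The claim follows from (3.20).

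Write $\Pi_k-\Pi_{k-1}=qq^T$ and $a=\bar Q^Tq$. Subtracting the projector estimates for $k$ and $k-1$ gives

$$
q=\bar Qa+\mathcal O(\Lambda\mu),\qquad
P_kP_k^T-P_{k-1}P_{k-1}^T=aa^T+\mathcal O(\Lambda\mu).
$$

A largest column of this difference has norm at least $1/(2\sqrt n)$. After normalization it equals $\pm a+\mathcal O(\Lambda\mu)$, which proves (3.2a).

*Progress of an extra insertion.* Before scaling, $t=TNc+\mathcal O(u_p\|B^{-1}\|)$. By (3.19),

$$
\|AZ_kt\|\le1/\Lambda+\mathcal O(\mu)\le2/\Lambda.
$$

Since $\kappa(T)\preceq\kappa(B)$, backward stability of the factorization of $T^T$ gives $T^+TN=N+\mathcal O(\mu)$. Thus $\|T^+t\|\ge1/2$, and in particular $t\ne0$. Scaling multiplies $t$ by at least $\Lambda/4$. The inserted column therefore satisfies

$$
\|T^+t\|\ge\Lambda/8, \tag{3.21}
$$

where $T$ is the matrix before the insertion.

*Counting.* Let $t_1,\dots,t_m$ be the extra columns so far, padded to length $k$. Put $D=\operatorname{diag}(d_1,\dots,d_k)$ and $G_l=D^2+\sum_{i\le l}t_it_i^T$.

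The matrix $G_{l-1}$ is block diagonal, with leading block equal to $TT^T$ at the time $t_l$ was inserted. By (3.21), $\det G_l\ge(\Lambda/8)^2\det G_{l-1}$. Hence

$$
(\Lambda/8)^{2m}\le\det(I+X^TX),\qquad X=D^{-1}[t_1,\dots,t_m].
$$

Factor $X=JY$, where $J=D^{-1}(MZ_k)^+B^{-1}$ and $Y=AZ_k[t_1,\dots,t_m]$. Then $\sigma_j(J)\le8\kappa_j$. The columns of $Y$ have norm at most 3, so Hadamard's inequality gives $\det(I+Y^TY)\le10^m$.

The singular values of $JY$ are weakly log-majorized by the products $\sigma_j(J)\sigma_j(Y)$ [13, sec. 3.3]. Since $\log(1+e^{2t})$ is convex and increasing in $t$, we obtain, with $p=\min(m,k)$,

$$
\det(I+X^TX)\le\prod_{j\le p}\big(1+64\kappa_j^2\sigma_j(Y)^2\big)
\le640^m\prod_{j\le p}\kappa_j^2.
$$

As $8\sqrt{640}<256$, it follows that

$$
\lambda^{2m}\le\prod_{j\le p}\kappa_j\le\lambda^m\prod_{j\le k}\max\{1,\kappa_j/\lambda\}=\lambda^{m+m_k}.
$$

So $m\le m_k$. The routines therefore terminate with accuracy $\delta\preceq\lambda^2\mu$, and Theorem 3.1 applies. ∎

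Only singular values of $B$ below $\|B\|/\lambda$ contribute to $m_k$. If there is just one, the entire computation needs at most $\log_\lambda\kappa(B)$ extra products.

### 3.4. Choosing the precisions

Table 3.1 compares the guarantees.

**Table 3.1.** *Quantities required to be small, for fixed $\tau$ and $\lambda$. Polynomial factors and the term $u_r/\varepsilon$ are omitted.*

| Method | Quantity | Guarantee on iterations |
|---|---|---|
| GMRES-IR5 [1] | $(u_g+u_p\kappa(A))\kappa(M^{-1}A)$ | At most $n$ per refinement step |
| Theorem 3.2 | $\theta+(u_g+u_p\kappa(M))\kappa(B)$ | Follows exact GMRES with $\widetilde M$ |
| Theorem 3.3 | $\theta+u_g+u_p\kappa(M)\kappa(B)$ | Follows exact GMRES with $\widetilde M$ |

- **The parameter $\tau$.** The choice $\tau=1/4$ minimizes $\Phi$ for every problem and uses at most $\lceil\log_2(1/\varepsilon)\rceil$ accurate residuals. If these are expensive, $\tau\approx\phi^{1/2}$ uses about $2\log\varepsilon/\log\phi$ of them and gives $\Phi\preceq\theta+\phi^{1/2}$.
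- **The precision $u_g$.** Since $m_n\le n\log_2\kappa(B)$, Theorem 3.3 with $\tau=1/4$ and $\lambda=2$ requires only $O(\log n+\log\log(4\kappa(B)))$ significand bits for $u_g$.
- **Comparison with the factorization error.** With the same $\tau$ and $\lambda$, suppose that $\theta$, $u_g$, $u_p\kappa(M)\kappa(B)$, and $u_r/\varepsilon$ are all at most $u_f$. Under Theorem 3.3, $\|\widetilde M-M\|\le2\Phi\|M\|$ is then at most a polynomial in $n+m_n$ times $u_f\|M\|$.
- **The working precision.** The iterate is accumulated in precision $u_r$. Rounding it to precision $u$ at the end adds a term of order $u$ to the backward error.

## 4. An example on which every inner tolerance is expensive

The following example uses an actual low precision factorization and actual rounding. The elimination updates are applied in their natural order, and GMRES uses MGS and Givens rotations.

**Proposition 4.1.** *Assume rounding to nearest with ties to even, and*

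$$
u_r\le u^2,\qquad u\le u_f/4,\qquad u_r\le u_p\le u_f/2,\qquad \max(u,u_p)\le u_g\le1/4.
$$

*Let $\nu=1+\lfloor\log(2u)/\log(u_g/4)\rfloor$. For every $m\ge2$ there is a system of order $4m$, stored in precision $u$, with the following properties. Let $M$ come from Gaussian elimination with partial pivoting in precision $u_f$, and start from zero.*

1. *GMRES-IR5 needs at least $m\nu$ iterations to reach relative forward error $u$, however its inner iterations are stopped.*
2. *GMRES-UIR with MGS, run with $\varepsilon=0$, returns the exact solution in $m$ iterations and $\nu$ refinement steps.*

*Proof.* Let $C$ be the cyclic shift $Ce_j=e_{j+1}$, with indices modulo $m$. Put $D=(C-I)/2$ and $\eta=u_f/2$, and take

$$
A=\begin{bmatrix}I&0&0&-I\\0&I&0&-I\\0&0&I&-I\\(1+u_f)D&-D&0&\eta I\end{bmatrix}.
$$

The Schur complement of its leading identity block is $\eta C$, so $A$ is nonsingular.

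Rounding to precision $u_f$ replaces $(1+u_f)D$ by $D$. Elimination on the rounded matrix makes no interchanges. It is exact because $\eta-1/2$ is representable, and the last diagonal block of $\widehat U$ is $\eta I$. Thus $M$ is the rounded matrix.

Let $\xi_j=\frac12(e_j;e_j;e_j;e_j)$ and $\zeta_j=(0;0;0;e_j)$. Then

$$
M\xi_j=\tfrac\eta2\zeta_j,\qquad A\xi_j=\tfrac\eta2\zeta_{j+1}. \tag{4.1}
$$

The corresponding solves and products are exact in precision $u_p$.

Set $\gamma=u_g/4$, $\beta=\sum_{l=0}^{\nu-1}\gamma^l$, and $b=\frac\eta2\beta\zeta_1$. Since $\gamma^{\nu-1}\ge2u$, the number $\beta$ is representable in precision $u$. The solution is $\beta\xi_m$.

Suppose that the current iterate is $(\sum_{l<i}\gamma^l)\xi_m$, with $i<\nu$. Its residual is computed exactly, because all intermediate values are multiples of $\eta u$ of modulus less than 2. The residual equals $\frac\eta2\gamma^i\omega\zeta_1$ with $1\le\omega\le1+u_g/3$. Rounding $\omega$ to precision $u_g$, directly or through precision $u_p$, gives 1.

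GMRES therefore receives the right-hand side $\gamma^i\xi_1$ and generates $\xi_1,\xi_2,\dots$ without error. Its correction is zero before iteration $m$, and is $\gamma^i\xi_m$ at iteration $m$. Each term of $\beta$ thus costs $m$ iterations. Until all $\nu$ terms are present, the relative error is at least $\gamma^{\nu-1}/\beta>u$.

In GMRES-UIR, (4.1) gives $v_j=\zeta_j$, $z_j=(2/\eta)\xi_j$, and $q_j=\zeta_{j+1}$. At iteration $m$ every projection returns $r=0$, so the while loop adds the $\nu$ terms successively. ∎

With $u_g$ equal to bfloat16 and $u$ equal to double precision, $\nu=6$.

## 5. Discussion on the complexity of GMRES-UIR

With $K$ iterations and $\nu$ refinement steps, the MGS version performs:

- $K$ solves and $K$ products with $A$ in precision $u_p$;
- $\nu$ residual evaluations and solution updates in precision $u_r$;
- $O(nK(K+\nu))$ further operations in precision $u_g$ and $O(nK\nu)$ in precision $u_p$.

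It stores $K$ vectors in the precision of the solver and $K$ in precision $u_g$. In the version of section 3.3, each extra insertion adds one stored vector, one product with $A$, and $O(nK)$ operations in precision $u_p$. That version also factorizes matrices whose dimensions are at most $K+m_K$.

It remains to assess $K$. Throughout this section we assume the hypotheses of Theorem 3.1, 3.2, or 3.3, and take $\widetilde M$ from the proof of Theorem 3.1. The spaces $\mathcal V_j$ and $\mathcal Z_j$ are those of (2.3).

**Corollary 5.1.** *Every $x\in\mathcal Z_{K-1}$ has relative residual greater than $\tau\varepsilon/2$. If $\varepsilon\kappa(A)\le1$, its backward error also exceeds $\tau\varepsilon/7$.*

*Consequently, GMRES-based refinement with preconditioner $\widetilde M$, started from zero and run in exact arithmetic, needs at least $K$ solves to reach these levels. This holds for left or right preconditioning and any sequence of inner tolerances.*

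*Proof.* Let $i=i(K-1)$ and $\rho=\|b-Ax\|$. By (3.4) and (3.10),

$$
\rho\ge\|r_{K-1}^*\|>\tfrac12\tau\|s_i\|>\tfrac12\tau\varepsilon(\|b\|+\|A\|\|x_i\|).
$$

This proves the first claim. Also $\|x-x_i\|\le\|A^{-1}\|(\rho+2\|s_i\|)$. If $\varepsilon\kappa(A)\le1$, then

$$
\|b\|+\|A\|\|x\|\le\frac{3\|s_i\|+\rho}{\varepsilon}<\frac{7\rho}{\tau\varepsilon}.
$$

In exact refinement, each vector passed to the solver is a combination of $b$ and products of $A$ with earlier solver outputs. By induction, the first $j$ outputs lie in $\mathcal Z_j$, and so do all iterates formed from them. ∎

The comparison extends beyond Krylov methods by Nemirovsky's resisting oracle argument [18].

**Corollary 5.2.** *Suppose that $\varepsilon\kappa(A)\le1$. Consider a deterministic method that receives $b$ and makes $N\le K/2-1$ calls in total to an exact matrix–vector product and a solver, with no access to their transposes.*

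*There are orthogonal matrices $O_1,O_2$, with $O_1b=b$, such that the method has backward error greater than $\tau\varepsilon/7$ on $O_1AO_2^T$, when given a solver for $O_1MO_2^T$ with relative residual at most $\Phi$.*

*Proof.* The solver will apply $O_2\widetilde M^{-1}O_1^T$, whose relative residual is at most $\|F\|$. The spaces $\mathcal V_j$ and $\mathcal Z_j$ have dimension $j$ for $j\le K$.

We construct $O_1$ and $O_2$ gradually. After $l$ calls they are isometries defined on $\mathcal V_{2l+1}$ and $\mathcal Z_{2l}$, respectively. Initially $O_1b=b$.

For a solver call, extend $O_1$ to $\mathcal V_{2l+2}$ so that its range contains the query. For a product, extend $O_2$ to $\mathcal Z_{2l+1}$ in the same way. Then extend the two maps arbitrarily to $\mathcal V_{2l+3}$ and $\mathcal Z_{2l+2}$. The answer is now determined, because $\widetilde M^{-1}\mathcal V_j=\mathcal Z_j$ and $A\mathcal Z_j\subseteq\mathcal V_{j+1}$.

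One further extension puts the method's output in $O_2\mathcal Z_{2N+1}$. Complete both maps to orthogonal matrices. Since $2N+1\le K-1$, Corollary 5.1 applies. ∎

Finally, we bound $K$ without reference to $F$. The determinant argument is of the type introduced by Moret [17].

**Corollary 5.3.** *We have $K\le k$ for every $k\le n$ such that*

$$
\prod_{j=1}^k2\left(\Phi+\frac{\|M-A\|}{\sigma_{n+1-j}(A)}\right)\le\frac{\tau\varepsilon}2. \tag{5.1}
$$

*Proof.* Suppose that $k<K$. In the notation of the proof of Theorem 3.1, $q_j^*\in\mathcal V_{j+1}$ and $\widetilde B^{-1}q_j^*\in\mathcal V_j$. Hence

$$
[v_2^*,\dots,v_{k+1}^*]^T(I-\widetilde B^{-1})[q_1^*,\dots,q_k^*]
$$

is upper triangular. By (3.14), its diagonal entries are $\rho_j/\rho_{j-1}$. Taking determinants gives

$$
\frac{\|r_k^*\|}{\|b\|}\le\prod_{j=1}^k\sigma_j(I-\widetilde B^{-1}).
$$

Now $I-\widetilde B^{-1}=(I+F)^{-1}\big(F-(M-A)A^{-1}\big)$, so its $j$th singular value is at most the $j$th factor in (5.1). This contradicts Corollary 5.1. ∎

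For example, suppose that all but the first $m$ factors in (5.1) are at most $\eta<1$, and that those $m$ factors are at most $\Gamma\ge1$. Then

$$
K\le m+\left\lceil\frac{m\log\Gamma+\log(2/(\tau\varepsilon))}{\log(1/\eta)}\right\rceil.
$$

The terms involving $m$ do not grow with the requested accuracy. The small singular values are paid for once, however many refinement steps are taken.

## 6. Conclusions

Low precision orthogonalization does not force GMRES to be restarted. Under a condition of the same form as that for GMRES-IR5, GMRES-UIR follows exact unrestarted GMRES for the original system, with all rounding errors transferred to the preconditioner. Extra products with $A$ remove the condition number from the requirement on $u_g$, apart from logarithmic factors. The single choice $\tau=1/4$ competes with every sequence of inner tolerances in the sense of Corollary 5.1.

These results have three limitations. First, the comparison uses a nearby preconditioner that depends on $b$ and on the rounding errors, and exact GMRES can be sensitive to such a change. Second, we have not optimized the polynomial factors, so, as in [1], the rigorous conditions do not cover half precision for large $n$. Third, storage grows with the total number of iterations. We have not run numerical experiments, and the practical balance between this storage and the saved solves remains to be measured.
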